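# How Far Can SKI Go? Lower Bounds for Sparse Plus Low Rank Approximation of Analytic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

SKI-TNN [15] approximates a Toeplitz token mixing matrix by a short convolution plus an interpolated low rank matrix. Its error analysis takes the sparse part as known. We bound what a freely chosen sparse part can gain, for every bounded analytic kernel on a one-dimensional grid. Suppose that changing $\delta n^2$ entries of the $n\times n$ kernel matrix brings it entrywise within $\varepsilon$ of rank $r$. Then the unchanged matrix is within $O(\varepsilon^{1/(1+\gamma)}+n^{-2/\gamma})$ of the *same* rank. The exponent $\gamma$ depends only on $\delta<1$ and the domain of analyticity. It tends to zero with $\delta$, and its optimal order as $\delta\to1$ is $\log\frac1{1-\delta}$. For kernels that are analytic only away from a band of width $m$, any pattern with $m$ entries per row and column can be replaced by a band of average width $O(m)$. The rank is preserved, and the error is $O(\varepsilon^{1/(1+\gamma)}+m^{-2/\gamma})$ for any fixed $\gamma>0$. For dilated convolutions the band has uniform width. The proofs find inducing points that avoid the sparse pattern and have large logarithmic capacity.

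## 1 Introduction

Long sequence models spend much of their time mixing tokens. Toeplitz Neural Networks (TNNs) [18] do this with a matrix $\mathbf T$ whose entries depend on relative position. Moreno, Mei and Walters [15] observed that the learned kernels are spiky near the diagonal and smooth elsewhere. They therefore write $\mathbf T=\mathbf T_{\rm sparse}+\mathbf T_{\rm smooth}$, apply the first term as a short convolution, and approximate the second by Structured Kernel Interpolation (SKI) [24].

Their error bound compares SKI with the best rank $r$ approximation of $\mathbf T_{\rm smooth}$. It assumes that $\mathbf T_{\rm sparse}$ is identified exactly, and they leave open what happens without this assumption. Dropping it suggests two ways to improve their method: 1) let the sparse part absorb some of the smooth kernel, so that the rest has lower rank; 2) move sparse entries away from the diagonal, as dilated convolutions do.

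In this paper, we show that for analytic kernels neither change gains much, down to error levels that are inverse polynomial in the sequence length for 1) and in the filter size for 2). Our proof converts an arbitrary sparse plus low rank fit into an SKI factorization, by interpolating from a submatrix that the sparse part does not touch. The difficulty is that the pattern is arbitrary. If the untouched rows and columns cluster, interpolation from them is unstable.

We make three contributions: 1) a lower bound for each bounded analytic kernel. Above the error floor, a sparse part of density $\delta<1$ multiplies the number of accurate digits by at most $1+\gamma$, up to an additive constant. Here $\gamma$ is independent of the rank and tends to zero with $\delta$. Toeplitz examples show that its growth as $\delta\to1$ is optimal; 2) for kernels analytic away from the diagonal, a reduction from any row and column sparse pattern to a band of comparable total size, at the same rank; 3) the tool behind both: every planar set of positive measure contains a product of two sets of positive logarithmic capacity, with a quantitative bound whose exponent is optimal.

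Section 2 reviews earlier work and Section 3 describes the conversion. Section 4 states the theorems, Section 5 gives the examples and Section 6 concludes.

## 2 Related

The closest work is the error analysis in [15], followed by the analysis of cubic SKI in several dimensions in [16]. Both give upper bounds for a fixed smooth kernel. Interpolation with a correction near the diagonal is also classical in fast summation [17]. We instead compare against all sparse plus low rank decompositions. Scatterbrain [7] gives attention matrices for which the two components together beat either one alone. Our first theorem limits such gains for analytic kernels.

Also related is robust matrix decomposition [4, 6, 13]. Its guarantees for arbitrary patterns assume incoherence and tolerate a corrupted fraction of order $1/r$ [13]. We assume analyticity instead, and allow any fraction below one. Those papers give efficient recovery algorithms, which we do not.

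The case of zero error is matrix rigidity [23]. The untouched minor argument [12, 21] shows that Cauchy matrices stay above rank $c\log n$ when a small constant fraction of entries is changed. We borrow the idea of using an untouched submatrix. That argument only needs a nonzero minor, while we need control of the conditioning at every size. Alman [2] recently reached rank of order $\log^2n$ for the Walsh–Hadamard matrix over $\mathbb F_3$. At much larger ranks, complex Toeplitz matrices are not rigid [10]. These results do not bound approximation error.

Finally, Brodskii [3] and Eggleston [11] showed that planar sets of positive measure contain products of perfect sets. Carbery, Christ and Wright [5] found well separated grids of fixed size in such sets. We need bounds that are uniform in the grid size. Our use of conditionally independent copies comes from information inequalities [25] and entropy proofs of Sidorenko-type inequalities [8, 22]. We combine it with Cauchy's determinant. Balancing truncation against noise amplification is standard in analytic continuation [9].

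## 3 Modeling Approach

We define the two kernel classes in Section 3.1 and describe the conversion in Section 3.2.

### 3.1 Preliminaries: analytic kernels and capacity

Matrices are real. Write $[n]=\{1,\dots,n\}$, let $\|\cdot\|_{\max}$ be the largest absolute entry, and set
$$e_r(\mathbf T)=\inf_{\operatorname{rank}\mathbf L\le r}\|\mathbf T-\mathbf L\|_{\max}\ \ge\ \sigma_{r+1}(\mathbf T)/n .$$
The first class models $\mathbf T_{\rm smooth}$.

**Definition 1.** Let $a>0$, $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<a\}$ and $x_i=(i-\frac12)/n$. An $n\times n$ matrix $\mathbf T$ is **$a$-analytic** if $\mathbf T_{ij}=k(x_i,x_j)$ for some $k$ that is holomorphic and bounded by $1$ on $\Omega\times\Omega$.

The second class allows a singularity on the diagonal.

**Definition 2.** Let $0<a<\frac12$ and let $m\ge1$ be an integer. A matrix $\mathbf T$ is **$(a,m)$-analytic off the diagonal** if the following holds whenever $|i-j|\ge m$. On the product of the discs of radius $a|i-j|$ about $i$ and $j$, some holomorphic function bounded by $1$ agrees with $\mathbf T$ at every index pair.

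For example, with $a=\frac14$ this includes the Toeplitz kernels $\lambda^{|t|}(m/(2|t|))^{\alpha}$, where $0<\lambda\le1$ and $\alpha\ge0$. It also includes signed mixtures of decaying exponentials with total weight at most one. The values for $|t|\le m/2$ are arbitrary. The two sides of the diagonal may use different kernels, so causal kernels are covered. Neither definition requires Toeplitz structure.

We measure how well points are spread by their energy
$$H(x)=\sum_{i\ne j}\log\frac1{|x_i-x_j|},\qquad x\in\mathbb R^s .$$
It is nonnegative on $[0,1]^s$.

**Definition 3.** The **logarithmic capacity** of a compact set $K\subset\mathbb R$ is
$$\operatorname{cap}K=\lim_{s\to\infty}\max_{x\in K^s}e^{-H(x)/s^2}.$$

We use three standard facts [19, Chapters 3 and 5].

- **(P1)** Capacity is monotone, translation invariant, linear under dilation, and continuous along decreasing sequences of compact sets. Also $\operatorname{cap}[0,1]=\frac14$.
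- **(P2)** (Frostman) If $\operatorname{cap}K>0$, some probability measure $\mu$ on $K$ satisfies $\int\log|z-y|\,d\mu(y)\ge\log\operatorname{cap}K$ for all $z\in\mathbb C$.
- **(P3)** (Bernstein–Walsh) If $\operatorname{cap}K>0$ and $g$ is a polynomial of degree at most $N$, then for all $z\in\mathbb C$,
$$|g(z)|\le\Big(\frac{\max_{y\in K}|z-y|}{\operatorname{cap}K}\Big)^N\max_K|g|.$$

### 3.2 SKI With Pattern Dependent Inducing Points

Standard SKI forms $\mathbf W\mathbf A\mathbf W^\top$ on evenly spaced inducing points. We use separate inducing points for rows and columns, chosen to avoid the sparse pattern. We also read $\mathbf A$ from the given low rank matrix, which preserves the rank however many inducing points we use. Algorithm 1 summarizes the conversion. It serves as a proof device, and we claim no running time for its first step.

> **Algorithm 1: From sparse plus low rank to SKI**
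>
> **Given** $\mathbf T,\mathbf S,\mathbf L$ with $\|\mathbf T-\mathbf S-\mathbf L\|_{\max}\le\varepsilon$
>
> 1. **Choose** $I,J\subset[n]$ such that $\mathbf S$ vanishes on $I\times J$ and the grid cells of $I$ and of $J$ have large capacity.
> 2. **Form** $\mathbf A=\mathbf L_{I\times J}$.
> 3. **Form** $\mathbf W$ and $\mathbf W'$, whose rows recover an analytic function from its values on $I$ and on $J$.
> 4. **Return** $\mathbf W\mathbf A\mathbf W'^\top$. In the setting of Definition 2, also correct the entries near the diagonal.

## 4 Theory

Section 4.1 treats the smooth component and Section 4.2 treats the choice of pattern. Section 4.3 gives the result behind the choice of inducing points.

### 4.1 Sparse Corrections to a Smooth Kernel

Our main theorem says that approximate low rank on a constant fraction of the entries implies approximate low rank on all of them.

**Theorem 1.** *Fix $a>0$. There are a constant $C_a$ and, for each $\gamma>0$, a density $\delta_0(a,\gamma)>0$ with the following property. Suppose that either*

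1. *$0<\delta<1$ and $\gamma=C_a\log\frac e{1-\delta}$, or*
2. *$\gamma>0$ and $\delta\le\delta_0(a,\gamma)$.*

*Let $\mathbf T$ be $a$-analytic, let $\mathbf S$ have at most $\delta n^2$ nonzero entries, and let $\operatorname{rank}\mathbf L\le r$. If $\|\mathbf T-\mathbf S-\mathbf L\|_{\max}\le\varepsilon\le1$, then there are a submatrix $\mathbf A$ of $\mathbf L$ and matrices $\mathbf W,\mathbf W'$ with*
$$e_r(\mathbf T)\le\|\mathbf T-\mathbf W\mathbf A\mathbf W'^\top\|_{\max}\le C\max\big(\varepsilon^{1/(1+\gamma)},\,n^{-2/\gamma}\big),\tag{1}$$
*where $C$ depends only on $a$ and $\gamma$.*

*Proof.* See Appendix C.1. ∎

Thus $\varepsilon\ge(e_r(\mathbf T)/C)^{1+\gamma}$ whenever $e_r(\mathbf T)>Cn^{-2/\gamma}$. We assume nothing about the sizes of the entries of $\mathbf S$ or $\mathbf L$, and $\mathbf L$ need not be smooth.

We now return to the decomposition of [15], without requiring $\mathbf S$ to recover $\mathbf T_{\rm sparse}$.

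**Corollary 1.** *Fix $a,\gamma>0$ and take $\delta_0,C$ from Theorem 1. Let $\mathbf T=\mathbf T_{\rm sparse}+\mathbf T_{\rm smooth}$, where $\mathbf T_{\rm smooth}$ is $a$-analytic and $e_r=e_r(\mathbf T_{\rm smooth})>Cn^{-2/\gamma}$. Suppose that $\mathbf S$ and $\mathbf T_{\rm sparse}$ together have at most $\delta_0n^2/2$ nonzero entries. Then every $\mathbf L$ of rank at most $r$ satisfies*
$$\|\mathbf T-\mathbf S-\mathbf L\|_F\ge c\,n\,e_r^{1+\gamma},\qquad\|\mathbf T-\mathbf S-\mathbf L\|_2\ge c\sqrt n\,e_r^{1+\gamma},$$
*with $c=c(a,\gamma)>0$. Conversely, $\mathbf S=\mathbf T_{\rm sparse}$ allows Frobenius error at most $ne_r$. For any $0<\delta<1$, adding $\delta n^2$ entries to $\mathbf T_{\rm sparse}$ allows spectral error $O(\sqrt n\,e_r/\delta)$.*

*Proof.* See Appendix C.2. ∎

So the optimal error is determined in both norms, up to constants and the factor $e_r^\gamma$. In the spectral norm, the gain of $\sqrt n$ comes from randomly sampling the residual, as in [1].

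### 4.2 Replacing a Sparse Pattern by a Band

A singular kernel does need a sparse component. The next theorem says that little is lost by placing it next to the diagonal.

**Theorem 2.** *Fix $0<a<\frac12$ and $\gamma>0$. Let $\mathbf T$ be $(a,m)$-analytic off the diagonal. Let $\mathbf S$ have at most $m$ nonzero entries in each row and column, and suppose $\|\mathbf T-\mathbf S-\mathbf L\|_{\max}\le\varepsilon\le1$. Then there are a submatrix $\mathbf A$ of $\mathbf L$, matrices $\mathbf W,\mathbf W'$ of Lagrange weights, widths $m_1,\dots,m_n$, and a matrix $\mathbf S'$ supported on $\{|i-j|<m_i+m_j\}$ such that*
$$\|\mathbf T-\mathbf S'-\mathbf W\mathbf A\mathbf W'^\top\|_{\max}\le28\max\big(\varepsilon^{1/(1+\gamma)},\,m^{-2/\gamma}\big).$$
*For a constant $C=C(a,\gamma)$, the widths satisfy*
$$\frac1n\sum_im_i\le Cm,\qquad\max_im_i\le Cm\log^{2+2/\gamma}(2n).$$
*If $\mathbf S$ is supported on at most $m$ diagonals, at any offsets, then we can take $m_i\le Cm$ for every $i$.*

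*Proof.* See Appendix C.3. ∎

The matrix $\mathbf S'$ has $O(mn)$ nonzero entries. To read the theorem as a lower bound, suppose that every such band plus rank $r$ has error at least $\varepsilon_{\rm band}>28m^{-2/\gamma}$. Then every pattern with $m$ entries per row and column, plus rank $r$, has error at least $(\varepsilon_{\rm band}/28)^{1+\gamma}$.

### 4.3 Well Spread Inducing Points Exist

If a fraction $\rho$ of the entries is untouched, Hölder's inequality shows that $s$ independent random rows and columns are untouched with probability at least $\rho^{s^2}$. This alone does not prevent the rows from lying in an interval of relative length about $\rho^s$. The following bound does not deteriorate with $s$, which is why our exponents do not depend on the rank.

**Theorem 3.** *For every $\eta>0$ there is $c_\eta>0$ such that every measurable $E\subset[0,1]^2$ of measure $\rho>0$ contains a product $P\times Q$ of compact sets with*
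$$(\operatorname{cap}P)^2\operatorname{cap}Q\ge c_\eta\,\rho^{3+\eta}.$$
*No such bound holds with an exponent smaller than $3$.*

*Proof.* See Appendix A.2. ∎

Appendix A also proves a version for many blocks of rows and columns at once. We need it for Theorem 2 and for small $\gamma$ in Theorem 1.

## 5 Examples

Three Toeplitz families show the limits of Theorem 1. The first makes the order $\log\frac1{1-\delta}$ optimal as $\delta\to1$. The second forces a positive loss in the exponent at every density. The third shows that the finite smoothness assumed in [15] cannot replace analyticity.

**Proposition 1.** *Fix $a>0$, $0<\delta<1$ and a rank $r$, and let $D=1+2a$. Suppose that (1) holds, with some $C$ and $\gamma>0$, for all $a$-analytic Toeplitz $\mathbf T$ and all $\mathbf S,\mathbf L,\varepsilon$ as in Theorem 1. Then*
$$1+\gamma\ge\frac{\log(D/(1-\delta))}{\log(500D)}\qquad\text{and}\qquad\gamma\ge\frac{\delta^2}{9\log(1+D^2)}.$$
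*Moreover, there is a $C^\infty$ stationary kernel for which (1) fails for every $C$ and $\gamma$.*

*Proof.* See Appendix D. ∎

## 6 Conclusion

For analytic kernels, we have bounded how much the decomposition of [15] can gain from a better sparse component. Above our error floors, a sparse part of small density adds only a small fraction of accurate digits. A band of comparable size does almost as well as any row and column sparse pattern.

The results have limitations. They say nothing below the floors $n^{-2/\gamma}$ and $m^{-2/\gamma}$. When $e_r$ decays geometrically, the first floor is reached at rank of order $\log n$, which is also where the untouched minor argument stops. The band $\mathbf S'$ and the matrix $\mathbf A$ need not be Toeplitz. We leave open whether the band can have uniform width $O(m)$ for all patterns in Theorem 2, and whether the theorems extend to two-dimensional inputs.

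## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.

[2] J. Alman. Superlogarithmic-rank matrix rigidity for the Walsh–Hadamard transform. arXiv:2608.06592, 2026.

[3] M. L. Brodskii. On some properties of sets of positive measure. *Uspekhi Mat. Nauk*, 1949.

[4] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[5] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 1999.

[6] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

[7] B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra and C. Ré. Scatterbrain: Unifying sparse and low-rank attention approximation. *NeurIPS*, 2021.

[8] D. Conlon and J. Lee. Finite reflection groups and graph norms. *Adv. Math.*, 2017.

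[9] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.

[10] Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. *Theory of Computing*, 2020.

[11] H. G. Eggleston. Two measure properties of Cartesian product sets. *Quart. J. Math.*, 1954.

[12] J. Friedman. A note on matrix rigidity. *Combinatorica*, 1993.

[13] D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory*, 2011.

[14] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.

[15] A. Moreno, J. Mei and L. Walters. SKI to go faster: Accelerating Toeplitz neural networks via asymmetric kernels. arXiv:2305.09028, 2023.

[16] A. Moreno, J. Xiao and J. Mei. The price of linear time: Error analysis of structured kernel interpolation. arXiv:2502.00298, 2025.

[17] J. Phillips and J. White. A precorrected-FFT method for electrostatic analysis of complicated 3-D structures. *IEEE Trans. CAD*, 1997.

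[18] Z. Qin et al. Toeplitz neural network for sequence modeling. *ICLR*, 2023.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] M. Rosenfeld. Another approach to non-repetitive colorings of graphs of bounded degree. *Electron. J. Combin.*, 2020.

[21] M. A. Shokrollahi, D. Spielman and V. Stemann. A remark on matrix rigidity. *Inform. Process. Lett.*, 1997.

[22] B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.

[23] L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

[24] A. G. Wilson and H. Nickisch. Kernel interpolation for scalable structured Gaussian processes (KISS-GP). *ICML*, 2015.

[25] Z. Zhang and R. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory*, 1998.

# Appendix

## A Proofs Related to Theorem 3

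We start with one untouched point per block and repeatedly double the number of points. Lemmas 1 and 2 are auxiliary. Proposition 2 shows that the energy added by a doubling is offset by a drop in a normalized log density. We then deduce Theorem 3 and its block version, Lemma 3.

### A.1 Doubling

For $t>0$, call a random variable $\xi$ **$t$-small** if $\mathbb Ee^{\xi/t}\le1$. We write $\xi_t$ for a $t$-small variable that may change between occurrences. We write $\pi(G)$ and $\pi(G\mid G')$ for the Lebesgue density and conditional density of random tuples, evaluated at the sample. An empty tuple has density $1$.

**Lemma 1.** *(a) If $\xi$ is $t$-small and $\xi'$ is $t'$-small, then $\xi+\xi'$ is $(t+t')$-small, and $c\xi$ is $ct$-small for $c>0$. No independence is needed.*

*(b) Let $(G,G')$ have a density. If $g\ge0$ and $\int g(z,z')\,dz\le1$ for all $z'$, then $\log g(G,G')-\log\pi(G\mid G')$ is $1$-small.*

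*Proof.* The claim on sums is Hölder's inequality with exponents $(t+t')/t$ and $(t+t')/t'$. The claim on multiples is immediate. In (b), the conditional expectation of $g/\pi$ given $G'$ is the integral of $g(\cdot,G')$ over the set where the conditional density is positive. ∎

Taking $\xi'=0$ shows that a $t$-small variable is $t'$-small for all $t'\ge t$.

**Lemma 2.** *Let $x,x'\in[0,1]^s$ have $2s$ distinct coordinates, and put $\Gamma(x,x')=\log\big|\det\big(1/(x_i-x'_j)\big)_{i,j}\big|$. The concatenated tuple has energy*
$$H(x,x')=2H(x)+2H(x')+2\Gamma(x,x').$$
*For $0<\beta<1$ and $z_s=s\log\frac{2s}{1-\beta}$, we have $\int_{[0,1]^s}e^{\beta\Gamma(x,x')}dx'\le e^{z_s}$. The same bound holds for the integral over $x$.*

*Proof.* Cauchy's determinant formula gives
$$\Gamma(x,x')=\sum_{i,j}\log\frac1{|x_i-x'_j|}-\tfrac12H(x)-\tfrac12H(x').$$
The energy $H(x,x')$ is $H(x)+H(x')$ plus twice the double sum, which proves the identity. For the integral, expand the determinant into $s!\le s^s$ terms. Then use $|\sum c_l|^\beta\le\sum|c_l|^\beta$ and $\int_0^1|x_i-y|^{-\beta}dy\le2/(1-\beta)$. ∎

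Let $V$ be the disjoint union of finite sets $V_1$ and $V_2$, which label row and column blocks. For $v\in V_1$ and $u\in V_2$, fix a measurable forbidden set $F_{vu}\subset[0,1]^2$. A **configuration of size $s$** consists of $X=(X_v)_{v\in V_1}$ and $Y=(Y_u)_{u\in V_2}$, with each $X_v,Y_u\in[0,1]^s$. It is **admissible** if, for all $v$ and $u$, no coordinate of $X_v$ forms a point of $F_{vu}$ with a coordinate of $Y_u$.

For $U\subset V$, let $Z(U)$ be the probability that independent uniform points, one for each label in $U$, contain no forbidden pair. Thus $Z(\emptyset)=1$. Put
$$H_U(X,Y)=\tfrac23\sum_{v\in U\cap V_1}H(X_v)+\tfrac13\sum_{u\in U\cap V_2}H(Y_u).$$

**Proposition 2.** *Let $0<\beta<1$ and $Z(V)>0$. For each $s=1,2,4,\dots$ there is a random admissible configuration of size $s$, with a density, such that for every $U\subset V$,*
$$\mathbb E\exp\Big(\frac{\beta H_U}{5s^2}\Big)\le\Big(e^{C_\beta|U|}\,\frac{Z(V\setminus U)}{Z(V)}\Big)^{1/5}.$$
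*The constant $C_\beta$ depends only on $\beta$.*

*Proof.* **Construction.** At size $1$, use the uniform distribution on admissible configurations. Given a sample $(X^1,Y^1)$ of size $s$, draw $X^2$ as a conditionally independent copy of $X^1$ given $Y^1$, and set $\bar X=(X^1,X^2)$. Next draw $Y^2$ as a conditionally independent copy of $Y^1$ given $\bar X$, and set $\bar Y=(Y^1,Y^2)$.

The pairs $(\bar X,Y^1)$ and $(\bar X,Y^2)$ have the same law. Hence each $(X^i,Y^j)$ has the law of size $s$, and $X^1,X^2$ are conditionally independent given either $Y^j$. It follows that $(\bar X,\bar Y)$ is an admissible configuration of size $2s$. It has a density by construction.

**The potential.** Fix $U$. For a tuple $G$ of sampled points, let $G_{\rm in}$ be those with labels in $U$ and $G_{\rm out}$ the others. Define
$$\ell(G)=\log\pi(G_{\rm in}\mid G_{\rm out})=\log\pi(G)-\log\pi(G_{\rm out}),$$
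$$\Phi(X,Y)=\ell(X,Y)-\tfrac13\ell(X)-\tfrac23\ell(Y)+\beta H_U(X,Y).$$
All these quantities are finite almost surely. Let $\kappa=\log\big(Z(V\setminus U)/Z(V)\big)$.

At size $1$ we have $H_U=0$ and $\pi(X,Y)=1/Z(V)$. Therefore
$$\ell(X,Y)-\kappa=\log\frac{1/Z(V\setminus U)}{\pi(X_{\rm out},Y_{\rm out})}.$$
This is $1$-small by Lemma 1(b), with $g$ the uniform density on admissible outer configurations. Both $-\ell(X)$ and $-\ell(Y)$ are $1$-small, with $g=1$. So at size $1$,
$$\Phi=\kappa+\xi_2.\tag{2}$$

**One doubling.** If $G^1,G^2$ are conditionally independent given $G$, then $\pi(G^1,G^2,G)=\pi(G^1,G)\pi(G^2,G)/\pi(G)$. Consequently
$$\ell(G^1,G^2,G)-\ell(G^1,G)-\ell(G^2,G)+\ell(G)=\log\frac{\pi(G^1_{\rm out},G_{\rm out})\,\pi(G^2_{\rm out}\mid G_{\rm out})}{\pi(G^1_{\rm out},G^2_{\rm out},G_{\rm out})}.$$
The numerator is a probability density, so the right side is $1$-small. Apply this to $Y^1,Y^2$ given $\bar X$, and then to $X^1,X^2$ given each $Y^j$. We obtain
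$$\ell(\bar X,\bar Y)=\sum_{i,j}\ell(X^i,Y^j)-\sum_j\ell(Y^j)-\ell(\bar X)+\xi_3.\tag{3}$$

Let $\Gamma_X=\sum_{v\in U\cap V_1}\Gamma(X_v^1,X_v^2)$, and define $\Gamma_Y$ in the same way. For $i=1,2$, consider the function
$$\pi(X^i_{\rm in}\mid X^i_{\rm out})\,e^{\beta\Gamma_X-|U|z_s}.$$
Its integral over $\bar X_{\rm in}$ is at most $1$: first integrate over the other copy using Lemma 2, then over $X^i_{\rm in}$. By Lemma 1(b), $\ell(X^i)+\beta\Gamma_X-|U|z_s-\ell(\bar X)$ is $1$-small. Averaging over $i$, and arguing identically for $Y$, gives
$$\begin{aligned}-\ell(\bar X)&=-\tfrac12\sum_i\ell(X^i)-\beta\Gamma_X+|U|z_s+\xi_1,\\-\ell(\bar Y)&=-\tfrac12\sum_j\ell(Y^j)-\beta\Gamma_Y+|U|z_s+\xi_1.\end{aligned}\tag{4}$$
The identity in Lemma 2 gives
$$H_U(\bar X,\bar Y)=\sum_{i,j}H_U(X^i,Y^j)+\tfrac43\Gamma_X+\tfrac23\Gamma_Y.\tag{5}$$

Substitute (3) into $\Phi(\bar X,\bar Y)$. The terms $-\ell(\bar X)$ and $-\ell(\bar Y)$ then have coefficients $\frac43$ and $\frac23$. On substituting (4) and (5), the determinant terms cancel. Each $\ell(X^i)$ is left with coefficient $-\frac23$ and each $\ell(Y^j)$ with coefficient $-\frac43$. Hence
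$$\Phi(\bar X,\bar Y)=\sum_{i,j}\Phi(X^i,Y^j)+2|U|z_s+\xi_5.\tag{6}$$

**Summation.** Divide (6) by $4s^2$. By Lemma 1(a), if $\Phi/s^2-c$ is $t$-small at size $s$, then
$$\frac{\Phi(\bar X,\bar Y)}{(2s)^2}-c-\frac{|U|z_s}{2s^2}\quad\text{is }\Big(t+\frac5{4s^2}\Big)\text{-small}.$$
Summed over $s=1,2,4,\dots$, we have $\sum5/(4s^2)=5/3$ and $C_\beta:=\sum z_s/(2s^2)<\infty$. Starting from (2), it follows that $\Phi/s^2-\kappa-C_\beta|U|$ is $\frac{11}3$-small at every size.

Finally, $\ell(X)-\ell(X,Y)$ is $1$-small, because $\pi(X_{\rm in}\mid X_{\rm out})$ integrates to $1$ over $(X_{\rm in},Y_{\rm in})$. The same holds for $\ell(Y)-\ell(X,Y)$. Their weighted average $\beta H_U-\Phi$ is therefore $1$-small. Thus $\beta H_U/s^2-\kappa-C_\beta|U|$ is $5$-small, as claimed. ∎

### A.2 Proof of Theorem 3

Replace $E$ by a compact subset of measure at least $\rho/2$. Apply Proposition 2 with one row label, one column label, forbidden set $[0,1]^2\setminus E$, $U=V$ and $\beta=3/(3+\eta)$. For each power of two $s$, it gives $x,y\in[0,1]^s$ with all $(x_i,y_j)\in E$ and
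$$\frac{2H(x)+H(y)}{s^2}\le(3+\eta)\Big(2C_\beta+\log\frac2\rho\Big).$$

Pass to a subsequence along which $H(x)/s^2\to h$, $H(y)/s^2\to h'$, and the two point sets converge in the Hausdorff metric to compact sets $P$ and $Q$. Then $P\times Q\subset E$. For each $\zeta>0$, the closed $\zeta$-neighborhood of $P$ eventually contains the points of $x$, so it has capacity at least $e^{-h}$. By (P1), $\operatorname{cap}P\ge e^{-h}$, and likewise $\operatorname{cap}Q\ge e^{-h'}$. This proves the bound.

For optimality, the band $\{|x-y|\le\zeta\}$ has measure at least $\zeta$ when $\zeta\le1$. Both factors of a nonempty product inside it have diameter at most $2\zeta$, and hence capacity at most $\zeta/2$. ∎

### A.3 Many Blocks

We will use Theorem 3 on grids as follows. Suppose that $F\subset[n]^2$ omits at least $\rho n^2$ positions. Divide $[0,1]^2$ into $n^2$ equal cells, and let $E$ be the union of the open cells of the omitted positions. Apply Theorem 3 with $\eta=1$, and let $I,J$ index the cells that meet $P,Q$. For an absolute constant $c_1>0$, we get
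$$(I\times J)\cap F=\emptyset,\qquad\operatorname{cap}\bigcup_{p\in I}\Big[\frac{p-1}n,\frac pn\Big]\ge c_1\rho^4,\qquad\text{and likewise for }J.\tag{7}$$

Now let $1\le M\le n$ be an integer. Split $[n]$ into $b=\lfloor n/M\rfloor$ consecutive blocks of length $M$, adding the remainder to the last block. Use this partition for both rows and columns. Given $I,J\subset[n]$, call a row block $B$ **good** if
$$\operatorname{cap}\bigcup_{p\in I\cap B}[p-\tfrac12,p+\tfrac12]\ge c_0M,$$
and define good column blocks using $J$. Let $d_v$ be the distance, counted in blocks, from block $v$ to the nearest good block of the same type.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ for which the following holds. Suppose that for each block $B$, the set $F\subset[n]^2$ has at most $M|B|/4$ positions in the rows of $B$ and at most that many in its columns. Then there are $I,J$ with $(I\times J)\cap F=\emptyset$ and*
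$$\sum_v2^{d_v}\le12b,$$
*where the sum is over all $2b$ blocks. If $F$ lies on at most $M/4$ diagonals, we can make every block good.*

*Proof.* Rescale the cells of each block to fill $[0,1]$. Let $F_{vu}$ be the union of the open cells of $F$ in the block pair $(v,u)$, and let $\delta_{vu}=\delta_{uv}$ be its measure. Every block has length at least $M$, so $\sum_u\delta_{vu}\le\frac14$ for each row or column block $v$.

We first use a counting induction in the style of [20]. We claim that $Z(U)\ge\frac12Z(U\setminus\{v\})$ whenever $v\in U$. By a union bound and induction on $|U|$,
$$Z(U)\ge Z(U\setminus\{v\})-\sum_u\delta_{vu}Z(U\setminus\{v,u\})\ge\big(1-2\cdot\tfrac14\big)Z(U\setminus\{v\}),$$
where $u$ runs over the blocks in $U$ of the other type. Hence $Z(V)>0$ and $Z(V\setminus U)/Z(V)\le2^{|U|}$.

Apply Proposition 2 with $\beta=\frac12$. Call a block *spread* if its points have energy at most $hs^2$. If no block of $U$ is spread, then $H_U\ge hs^2|U|/3$. By Markov's inequality, this event has probability at most
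$$\big((2e^{C_{1/2}})^{1/5}e^{-h/30}\big)^{|U|}\le4^{-|U|},$$
once the absolute constant $h$ is large enough.

Let $d'_v$ be the distance to the nearest spread block of the same type, with $d'_v=b$ if there is none. For $1\le d\le b$, the event $d'_v\ge d$ forces a fixed window of $d$ blocks containing $v$ to have no spread block. Thus $\Pr(d'_v\ge d)\le4^{-d}$, and $\mathbb E\sum_v2^{d'_v}\le4b$. This sum exceeds $12b$ with probability at most $\frac13$. One of the two types has no spread block with probability at most $2\cdot4^{-b}\le\frac12$.

So for each $s$ there is an outcome that avoids both events and has all its points in open cells. Let $I,J$ index the occupied cells. Admissibility gives $(I\times J)\cap F=\emptyset$. There are finitely many possibilities for $I$, $J$ and the set of spread blocks, so one occurs for infinitely many $s$. For this choice, Definition 3 shows that every spread block is good if $c_0\le e^{-h}$. Hence $d_v\le d'_v$.

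If $F$ lies on at most $M/4$ diagonals, forbid $(p,q)\in[M]^2$ whenever $p-q$ is congruent modulo $M$ to one of their offsets. At least $\frac34$ of the pairs remain. Apply (7) on $[M]^2$ and extend the two index sets with period $M$. Their product avoids $F$, and every block is good if $c_0\le c_1(3/4)^4$. ∎

## B Interpolation From Sets of Large Capacity

Lemma 4 builds polynomial weights from a nearby good block. Lemma 5 builds weights from a single set of possibly small capacity. Lemma 6 combines row weights with column weights.

We say that real weights $(w_p)$ on finitely many nodes $p\in\mathcal D$ **recover $z\in\mathcal D$ within $\alpha$ on $\mathcal D$** if
$$\Big|f(z)-\sum_pw_pf(p)\Big|\le\alpha$$
for every $f$ that is holomorphic and bounded by $1$ on the domain $\mathcal D$.

**Lemma 4.** *Let $\gamma>0$ and $M^{-2/\gamma}\le\tau\le1$. Suppose that the block of row $i$ is at distance $d$ from a good row block $B$. Put*
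$$\Lambda=3(d+1)/c_0,\qquad R=M\Lambda^{2+2/\gamma}.$$
*Then there are Lagrange weights $w$ on nodes in $I\cap B$, with $\|w\|_1\le2\tau^{-\gamma/2}$, that recover $i$ within $4\tau$ on the disc of radius $R$ about $i$. The same holds for columns.*

*Proof.* Let $N\ge0$ be the largest integer with $\Lambda^N\le\tau^{-\gamma/2}$. Then $\Lambda^N\le M$. Let $K$ be the union of the closed cells of $I\cap B$, and let $g$ be a polynomial of degree at most $N$.

Since $K$ has diameter at most $2M$, (P3) gives $|g|\le\Lambda^N\max_K|g|$ within distance $M$ of $K$. Cauchy's estimate then gives $|g'|\le\max_K|g|$ on $K$. Every point of $K$ is within $\frac12$ of the center of its cell, so $\max_K|g|\le2\max_{I\cap B}|g|$. All of $K$ is within $2M(d+1)$ of $i$, and a second use of (P3) gives
$$|g(i)|\le2\Lambda^N\max_{I\cap B}|g|.$$

In particular $|I\cap B|\ge N+1$. By linear programming duality, there are real weights with $\sum_pw_pg(p)=g(i)$ for all such $g$ and $\|w\|_1\le2\Lambda^N$. A basic solution of minimal $\ell^1$ norm has at most $N+1$ nonzero entries. It is therefore the vector of Lagrange weights on some $N+1$ nodes.

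Now let $|f|\le1$ on the disc, and let $g$ be its Taylor polynomial of degree $N$ at $i$. Each node satisfies $|p-i|/R\le\Lambda^{-1-2/\gamma}\le\frac12$, so $|f(p)-g(p)|\le2\Lambda^{-(N+1)(1+2/\gamma)}$. Since $g(i)=f(i)$, the recovery error is at most
$$4\Lambda^N\Lambda^{-(N+1)(1+2/\gamma)}\le4\Lambda^{-2(N+1)/\gamma}\le4\tau.\qquad∎$$

**Lemma 5.** *For each $a>0$ there is $C_a$ with the following property. Let $I$ satisfy the capacity bound in (7), let $\gamma=C_a\log(e/\rho)$, and let $n^{-2/\gamma}\le\tau\le1$. Then each $x_i$ is recovered within $(1+\frac1{2a})\tau$ on $\Omega$ by weights on $\{x_p:p\in I\}$ with $\|w\|_1\le\tau^{-\gamma/2}$.*

*Proof.* Let $K\subset[0,1]$ be the union of cells in (7), and take $\mu$ from (P2). Let $G_\Omega$ be the Green function of $\Omega$ and put $\varphi(z)=\int G_\Omega(z,y)\,d\mu(y)$. This function is harmonic on $\Omega\setminus K$ and tends to $0$ at $\partial\Omega$. On $[0,1]$ it is at least $\varphi_0=\inf_{[0,1]^2}G_\Omega>0$, which depends only on $a$.

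The domain has diameter $D=1+2a$, so $G_\Omega(z,y)\le\log(D/|z-y|)$. By (P2),
$$\varphi\le\varphi_1:=\log\frac D{c_1\rho^4}.$$
Choose $C_a$ so that $\gamma/2\ge\varphi_1/\varphi_0$ for all $0<\rho\le1$. This ratio is at least $1$.

Let $f\not\equiv0$ be holomorphic and bounded by $1$ on $\Omega$, and let $\nu=\max_K|f|$. The function $\log|f|+(\varphi/\varphi_1)\log(1/\nu)$ is subharmonic on $\Omega\setminus K$, with upper limit at most $0$ at every boundary point. The maximum principle gives $|f|\le\nu^{\varphi_0/\varphi_1}$ on $[0,1]\setminus K$, and this also holds on $K$. Hence $|f(x_i)|^{\gamma/2}\le\nu$. Considering separately $|f(x_i)|\le\tau$ and $|f(x_i)|>\tau$, we get
$$|f(x_i)|\le\tau+\tau^{1-\gamma/2}\nu.$$

Cauchy's estimate gives $\nu\le\max_{p\in I}|f(x_p)|+1/(2an)$, and $\tau^{-\gamma/2}\le n$. By homogeneity, every bounded holomorphic $f$ satisfies
$$|f(x_i)|\le\big(1+\tfrac1{2a}\big)\tau\sup_\Omega|f|+\tau^{-\gamma/2}\max_{p\in I}|f(x_p)|.$$

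Apply Hahn–Banach on the subspace of pairs $(f,(f(x_p))_{p\in I})$ in $H^\infty(\Omega)\oplus\ell^\infty(I)$. It writes evaluation at $x_i$ as a functional of norm at most $(1+\frac1{2a})\tau$ plus a weighted sum with $\|w\|_1\le\tau^{-\gamma/2}$. Testing on $\overline{f(\bar z)}$ shows that $\bar w$ works too, so we may replace $w$ by its real part. ∎

**Lemma 6.** *Let $w$ recover $z$ within $\alpha$ on $\mathcal D$, and let $w'$ recover $z'$ within $\alpha$ on $\mathcal D'$. Suppose that $\|w\|_1,\|w'\|_1\le2\tau^{-\gamma/2}$. Let $k$ be holomorphic and bounded by $1$ on $\mathcal D\times\mathcal D'$, and suppose $|\mathbf A_{pq}-k(p,q)|\le\tau^{1+\gamma}$ at all pairs of nodes. Then*
$$|k(z,z')-w^\top\mathbf Aw'|\le2\alpha+\alpha^2+4\tau.$$

*Proof.* Let $\mathcal E$ and $\mathcal E'$ be the two recovery error functionals, acting on the first and second variable. Each has norm at most $\alpha$, and
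$$k(z,z')-\sum_{p,q}w_pw'_qk(p,q)=\mathcal Ek(\cdot,z')+\mathcal E'k(z,\cdot)-\mathcal E'\mathcal Ek.$$
The function $\mathcal Ek$ is holomorphic and bounded by $\alpha$ on $\mathcal D'$, so the right side is at most $2\alpha+\alpha^2$ in absolute value. Replacing $k(p,q)$ by $\mathbf A_{pq}$ costs at most $\|w\|_1\|w'\|_1\tau^{1+\gamma}\le4\tau$. ∎

## C Proofs for the Approximation Bounds

Throughout, $F$ is the support of $\mathbf S$, the product $I\times J$ avoids $F$, and $\mathbf A=\mathbf L_{I\times J}$. Thus $\mathbf A$ is entrywise within $\varepsilon$ of $\mathbf T_{I\times J}$. The rows of $\mathbf W$ and $\mathbf W'$ are weights from Appendix B, padded with zeros.

### C.1 Proof of Theorem 1

In case 1, take $I,J$ from (7) with $\rho=1-\delta$, and let $\tau=\max(\varepsilon^{1/(1+\gamma)},n^{-2/\gamma})$. Lemma 5 gives weights for every row and column. Lemma 6, with $\alpha=(1+\frac1{2a})\tau$, gives (1).

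In case 2, we choose $\delta_0\le\frac19$ below. If $\delta_0n^2<1$, then $\mathbf S=0$, and we take $\mathbf A=\mathbf L$ with identity weights. Otherwise let $M=\lceil2\sqrt{\delta_0}\,n\rceil\le3\sqrt{\delta_0}\,n$. Then $|F|\le M^2/4$, so Lemma 3 applies. Since $b\le1/(2\sqrt{\delta_0})$, every $d_v$ is at most $\log_2(6/\sqrt{\delta_0})$. The radii in Lemma 4 therefore satisfy
$$\frac Rn\le3\sqrt{\delta_0}\,\Big(\frac{3+3\log_2(6/\sqrt{\delta_0})}{c_0}\Big)^{2+2/\gamma}.$$

The right side tends to zero with $\delta_0$. Choose $\delta_0$ so that it is at most $a$. The map $z\mapsto(z-\frac12)/n$ then sends every disc of Lemma 4 into $\Omega$. With $\tau=\max(\varepsilon^{1/(1+\gamma)},M^{-2/\gamma})$, Lemmas 4 and 6 bound each entry of the error by $8\tau+16\tau^2+4\tau\le28\tau$. Since $M\ge2\sqrt{\delta_0}\,n$, this proves (1). ∎

### C.2 Proof of Corollary 1

Put $\varepsilon=\sqrt{2/\delta_0}\,\|\mathbf T-\mathbf S-\mathbf L\|_F/n$. At most $\delta_0n^2/2$ entries of the residual exceed $\varepsilon$ in absolute value. Add those entries to $\mathbf S-\mathbf T_{\rm sparse}$. The resulting matrix $\mathbf S_1$ has at most $\delta_0n^2$ nonzero entries, and $\|\mathbf T_{\rm smooth}-\mathbf S_1-\mathbf L\|_{\max}\le\varepsilon$.

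If $\varepsilon>1$, the Frobenius bound follows from $e_r\le1$. Otherwise, Theorem 1 and $e_r>Cn^{-2/\gamma}$ give $\varepsilon\ge(e_r/C)^{1+\gamma}$. The spectral bound follows from $\|\cdot\|_2\ge\|\cdot\|_F/\sqrt n$.

For the converse, let $\mathbf L$ attain $e_r$. This gives the Frobenius claim. Keep each entry of $\mathbf T_{\rm smooth}-\mathbf L$ independently with probability $\delta/4$, multiply the kept entries by $4/\delta$, and add them to $\mathbf T_{\rm sparse}$. The remaining error has independent centered entries bounded by $4e_r/\delta$. An $n\times n$ matrix with independent centered entries bounded by $1$ has expected spectral norm $O(\sqrt n)$ [14]. By Markov's inequality, with probability at least $\frac12$ we keep at most $\delta n^2$ entries and the error is $O(\sqrt n\,e_r/\delta)$. ∎

### C.3 Proof of Theorem 2

Let $M=4m$. If $n<M$, the widths $m_i=M$ cover the whole matrix and the claim is immediate. Otherwise Lemma 3 applies, because each block $B$ has at most $m|B|$ positions of $F$ in its rows and at most that many in its columns.

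Let $\tau=\max(\varepsilon^{1/(1+\gamma)},m^{-2/\gamma})$. Apply Lemma 4 to every row and column, using the nearest good block. Write $R_i$ and $R'_i$ for the radii of row $i$ and column $i$, and set $m_i=\max(R_i,R'_i)/a$.

If $|i-j|\ge m_i+m_j$, then $|i-j|\ge m$ and $R_i,R'_j\le a|i-j|$. Definition 2 supplies a holomorphic function on the product of the two discs, and Lemma 6 gives
$$|\mathbf T_{ij}-(\mathbf W\mathbf A\mathbf W'^\top)_{ij}|\le28\tau.$$
Define $\mathbf S'$ to equal $\mathbf T-\mathbf W\mathbf A\mathbf W'^\top$ where $|i-j|<m_i+m_j$, and zero elsewhere. This proves the error bound.

It remains to bound the widths, with constants depending on $a$ and $\gamma$. We have $(d+1)^{2+2/\gamma}=O(2^d)$, and each block has at most $2M$ indices. Therefore
$$\sum_im_i=O\Big(M^2\sum_v2^{d_v}\Big)=O(M^2b)=O(mn).$$
The bound on the largest width follows from $d_v\le\log_2(12b)$. If $F$ lies on at most $m$ diagonals, Lemma 3 gives $d_v=0$ for all $v$, so every $m_i$ is $O(m)$. ∎

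## D Proof of Proposition 1

All three examples use $\mathbf L=0$. In the first two, we let $n\to\infty$ and then let the degree $N\to\infty$.

**Large density.** Let $\rho=1-\delta$ and $k(x,y)=((x-y)/D)^N$ with $N\ge\max(r,1)$. This kernel is bounded by $1$ on $\Omega\times\Omega$. Let $\mathbf S$ equal $\mathbf T$ where $|i-j|>\rho n$. It has at most $\delta n^2$ nonzero entries, and we may take $\varepsilon=(\rho/D)^N$.

For large $n$, choose grid points $y_0<\dots<y_N$ with gaps at least $1/(2N)$. Let $\mathbf V=(y_i^j)_{0\le i,j\le N}$. The coefficients of the $i$th Lagrange polynomial have absolute sum at most $(4N)^N/(i!(N-i)!)$. Thus the entries of $\mathbf V^{-1}$ have absolute sum at most $(8N)^N/N!\le(8e)^N$.

By the binomial theorem, the submatrix of $\mathbf T$ on these points is $\mathbf T_0=D^{-N}\mathbf V\mathbf B\mathbf V^\top$, where $\mathbf B$ is antidiagonal with entries $\pm\binom Nj$. The entries of $\mathbf T_0^{-1}$ therefore have absolute sum at most $D^N(8e)^{2N}\le(500D)^N$. If $\mathbf T_0-\mathbf E$ is singular, then
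$$1\le\|\mathbf T_0^{-1}\mathbf E\|_{1\to1}\le(500D)^N\|\mathbf E\|_{\max}.$$
Hence $e_r(\mathbf T)\ge(500D)^{-N}$. Letting $n\to\infty$ in (1) gives $(500D)^{-N}\le C(\rho/D)^{N/(1+\gamma)}$. Taking $N$th roots and letting $N\to\infty$ proves the first inequality.

**Small density.** Let
$$k(x,y)=\Big(\frac{1-(x-y)^2}{1+D^2}\Big)^N,$$
and let $\mathbf S$ equal $\mathbf T$ where $|i-j|\le\delta n/3$. For large $n$ it has at most $\delta n^2$ nonzero entries, and we may take $\varepsilon=e^{-N\delta^2/9}(1+D^2)^{-N}$.

Choose $r+1$ grid points with gaps greater than $1/(2r+2)$. For large $N$, the corresponding submatrix of $(1+D^2)^N\mathbf T$ is entrywise within $1/(2r+2)$ of the identity. The identity of size $r+1$ is at entrywise distance at least $1/(r+1)$ from every singular matrix. So $e_r(\mathbf T)\ge(1+D^2)^{-N}/(2r+2)$. Substituting in (1) and taking the same limits gives $\gamma\log(1+D^2)\ge\delta^2/9$.

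**Smooth kernels.** Let $k(x,y)=\psi(x-y)$, where $\psi$ is a $C^\infty$ bump with $\psi(0)=1$, supported in $|t|\le\min(\delta/3,1/(2r+2))$. For large $n$ we may take $\mathbf S=\mathbf T$ and $\varepsilon=0$. The right side of (1) then tends to zero. But $\mathbf T$ contains an identity submatrix of size $r+1$, so $e_r(\mathbf T)\ge1/(r+1)$. ∎
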